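# The User Capacity of Selfish Carrier Hopping in Multi-Carrier CDMA Systems, to Within One User per Carrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the best-response multi-carrier power-control (BMP) algorithm of Meshkati, Chiang, Poor and Schwartz, users take turns moving to the carrier on which a target signal-to-interference-plus-noise ratio (SINR) $\gamma^*$ is cheapest to reach. They may hop forever. This paper asks how many users the algorithm can carry before their powers run away. The setting is $K$ users updating in cyclic order, $D$ carriers with processing gain $N$, and no power limit. The SINR is modeled by the random-spreading expression for the matched filter and by the large-system expression for the minimum-mean-square-error (MMSE) detector. Let $C=N/\gamma^*$ for the former and $C=N(1+\gamma^*)/\gamma^*$ for the latter.

It is shown that if $K\le\lceil DC\rceil$, the powers stay bounded for all channel gains and initial powers, whether or not a Nash equilibrium exists. Explicit bounds on each user's power are given. If $K>D\lceil C\rceil$, the powers can diverge, so the threshold is exact when $C$ is an integer. For other values of $C$, even the existence of an equilibrium may not prevent divergence. With the matched filter, whenever $n-1<C\le n-1/n$ for an integer $n\ge2$, there are systems with $K=nD$ that have a Nash equilibrium and in which, from a suitable initial state, every user's power grows exponentially. A similar result holds for the MMSE detector.

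## I. Introduction

On a single carrier, distributed power control has a strong guarantee. If the users' SINR targets can be met at all, then they are met in the limit when each user repeatedly transmits just enough power to reach its own target [2], [3]. In [4] and [5], this is extended to users who also choose among base stations sharing one channel. The number of users that these algorithms can carry is therefore decided by feasibility, and for linear receivers it is computed in [6]. Energy-efficient power control [7] is of the same kind, since a user who maximizes its bits per Joule aims at a fixed SINR $\gamma^*$.

In [1], the authors study the energy-efficiency game on $D$ carriers. They show that a best response uses only the carrier on which $\gamma^*$ is cheapest, and they propose the BMP algorithm, in which the users play this response in turn. They also show that a Nash equilibrium may not exist, in which case the users hop forever. When an equilibrium exists, they argue convergence case by case for two users and for three users on two carriers, and they assert that the argument extends to all $K$ and $D$.

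Later work has mostly changed the game or the update rule. In [8], convergence is considered for an interference channel with two users and two carriers. In [9], a hierarchy is imposed on the users. The closest model is that of [10], where each base station has its own channel. There, association is treated as a congestion game, and convergence is studied for an update rule designed for that game. In [11], approximate best responses are shown to converge in large random channel-selection games in which a move changes only the channel. We know of no earlier load threshold for boundedness of the powers under the BMP algorithm.

Suppose, then, that the users never settle. A user who joins a carrier forces the others on it to raise their powers, and may drive some of them elsewhere. Can this process raise the powers without limit? How many users can be admitted safely? Is it enough, as on one carrier, that some assignment meets all the targets? How much power does the hopping waste?

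The framework of [3] does not answer these questions. A hop takes interference off one carrier and puts it on another, so the update is not monotone. For the two receiver models of Section II, with cyclic updates and no power limit, we prove the following.

1. The powers are bounded whenever a single-carrier system of the same total bandwidth could serve the users, that is, whenever $K\le\lceil DC\rceil$. For the matched filter, each user's long-run average power is then at most $K/(K-1)$ times its single-carrier power averaged over its $D$ channel gains.
2. The powers can diverge when $K>D\lceil C\rceil$. The user capacity is thus determined exactly for integer $C$, and to within less than one user per carrier in general.
3. Feasibility is not sufficient. A fixed assignment of $n\ge2$ users per carrier needs only $C>n-1$. The BMP algorithm is safe at this load if $C\ge n$, but with the matched filter it can diverge for every $C\le n-1/n$. An analogous statement holds for the MMSE detector when $n>\gamma^*+1$.

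We also give a three-user counterexample to the general convergence assertion of [1]. The idea of bounding the cost of play that does not converge is familiar from [12] and [13]. What makes it work here is that, in cyclic order, each transmission is measured exactly once by every other user.

Section II describes the model and recalls the capacity of a fixed assignment. Section III states the algorithm and shows that it need not converge. Boundedness is proved in Section IV and divergence in Section V. Section VI gives numerical examples, and Section VII concludes. The construction behind the third result is in the Appendix.

## II. User Capacity with a Fixed Carrier Assignment

There are $K\ge2$ users and $D$ orthogonal carriers, each with processing gain $N$ and noise power $\sigma^2$. User $k$ has a fixed gain $h_{k\ell}>0$ on carrier $\ell$, so a transmit power $p$ is received as $h_{k\ell}p$. All powers are measured in units of $\gamma^*\sigma^2$.

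Suppose a user is received with power $q$, and the other users on its carrier with powers $\mathbf q=(q_j)$. We take its SINR to be the positive solution $\gamma$ of

$$
\gamma=\frac{\gamma^* q}{1+\frac{\gamma^*}{N}\sum_j q_j}
\qquad\text{or}\qquad
\gamma=\frac{\gamma^* q}{1+\frac{\gamma^*}{N}\sum_j \frac{q\,q_j}{q+\gamma q_j}} .
\tag{1}
$$

The first expression is the matched-filter model of [1]. The second is the large-system MMSE model of [6]. In both, $\gamma$ is proportional to $q$, so the best response is the one found in [1, Proposition 1]: transmit on a single carrier that minimizes the power needed to reach $\gamma^*$, using exactly that power.

To treat the two receivers together, let $b=0$ for the matched filter and $b=\gamma^*$ for the MMSE detector. Define

$$
C=\frac{(1+b)N}{\gamma^*},\qquad \beta=\frac1C,\qquad a=\frac1{1+b},\qquad \phi(u)=\frac{(1+b)u}{1+bu}.
$$

The function $\phi$ is strictly increasing, with $\phi(0)=0$ and $\phi(1)=1$. By (1), the received power $I=I(\mathbf q)$ needed to reach $\gamma^*$ solves

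$$
\frac1I+\beta\sum_j\phi\!\left(\frac{q_j}{I}\right)=1 .
\tag{2}
$$

The left side decreases strictly from $\infty$ to $0$ as $I$ increases. Hence $I(\mathbf q)$ is well defined, at least $1$, and strictly increasing in each $q_j$. Substitution in (2) also gives

$$
I(s\mathbf q)\le sI(\mathbf q)\qquad\text{for } s\ge1 .
\tag{3}
$$

The next fact is standard (see [6]). We include its short proof.

**Proposition 1**: A set of $n$ users can all reach $\gamma^*$ on one carrier if and only if $n-1<C$. In that case each needs a received power of at least
$$\Theta_n=\frac{1}{1-(n-1)\beta},$$
and this common value gives every user the SINR $\gamma^*$.

*Proof*: Let $q$ be the smallest received power. If its user reaches $\gamma^*$, then (2) gives $1\ge 1/q+(n-1)\beta$. Conversely, $I=q_j=\Theta_n$ satisfies (2). $\Box$

Therefore a feasible assignment of one carrier to each user exists if and only if $K\le D\lceil C\rceil$.

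A single-carrier system of the same bandwidth has processing gain $ND$. It is feasible if and only if

$$
\rho:=\frac{K-1}{DC}<1,\qquad\text{or equivalently}\qquad K\le\lceil DC\rceil ,
\tag{4}
$$

and each of its users then needs received power $1/(1-\rho)$.

## III. The BMP Algorithm and Its Failure to Converge

The algorithm starts from arbitrary powers $p_{k\ell}(0)\ge0$. In iteration $i=1,2,\dots$, users $1,\dots,K$ play their best responses in that order. Let $p_{k\ell}(i)$ be the power of user $k$ on carrier $\ell$ after its update in iteration $i$. Exactly one of these $D$ numbers is positive, and its value is

$$
p_k(i)=\min_\ell \frac{I(\mathbf q_{k\ell}(i))}{h_{k\ell}} .
\tag{5}
$$

Here $\mathbf q_{k\ell}(i)$ lists $h_{j\ell}p_{j\ell}(i)$ for $j<k$ and $h_{j\ell}p_{j\ell}(i-1)$ for $j>k$. We call the ratio in (5) the *cost* of carrier $\ell$.

Convergence can fail at an arbitrarily light load, even if an equilibrium exists.

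**Proposition 2**: Consider the matched filter with $K=D=3$ and $N>2\gamma^*$. There are channel gains for which a Nash equilibrium exists but the BMP algorithm, started from zero powers, does not converge.

*Proof*: Since $\beta<1/2$, we can choose $c$ and $c'$ with
$$\frac1{1-\beta^2}<c<1+\beta<c'<\frac1{1-\beta}.$$
Give users 1, 2 and 3 the gain vectors $(\frac12,1,c)$, $(c,\frac12,1)$ and $(c',1,\frac12)$. Placing them on carriers 2, 3 and 1, respectively, gives an equilibrium. Indeed, each user then pays at most $1$, and any move costs at least $(1+\beta)/c>1$.

Now start from zero. By induction over the updates, the following statements always hold.

- User 1 is alone on carrier 3 and pays $1/c$, its least possible cost.
- The received powers on carrier 1 are below $1/(1-\beta)$, because at most two users share it and the map $q\mapsto1+\beta q$ preserves this bound.
- User 2 chooses carrier 1. Its cost there is below $1/(c(1-\beta))<1+\beta$, while carrier 3 costs $1+\beta$ and carrier 2 costs at least $2$.
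- User 3 avoids carrier 3, because carrier 2 costs only $1$.

If user 3 eventually stayed on carrier 2, then carrier 1 would cost it $(1+\beta)/c'<1$. If it eventually stayed on carrier 1, its cost would tend to $1/(c'(1-\beta))>1$. Both are impossible, so it hops forever. $\Box$

We therefore ask only for boundedness. For a given receiver, $N$ and $D$, we call the algorithm *stable* with $K$ users if the powers stay bounded for all positive gains, all initial powers and all ways of breaking ties. Its *user capacity* $K^*$ is the largest number such that it is stable for every $K\le K^*$. A single user is trivially stable.

## IV. Boundedness of the Transmit Powers

The first lemma shows that both receivers obey a linear inequality once the powers are raised to the exponent $a$.

**Lemma 1**: For every nonnegative list $\mathbf q$, we have $I(\mathbf q)^a\le1+\beta\sum_j q_j^a$.

*Proof*: The weighted arithmetic-geometric mean inequality gives $(1+bu)/(1+b)\ge u^{1-a}$, so $\phi(u)\le u^a$. Multiplying (2) by $I^a$ yields $I^a\le I^{a-1}+\beta\sum_j q_j^a$. Finally, $I^{a-1}\le1$. $\Box$

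The second lemma concerns users who spread their power over several carriers, as a hopping user does on average. Its proof adapts the usual feasibility argument of adding the users' shares of the received power [14].

**Lemma 2**: Let $g_{k\ell}>0$, $B>0$ and $0<\alpha<D/(K-1)$. Let $Y_{k\ell}\ge0$ and $Y_k=\sum_\ell Y_{k\ell}$. If

$$
g_{k\ell}Y_k\le B+\alpha\sum_{j\ne k}g_{j\ell}Y_{j\ell}\qquad\text{for all }k\text{ and }\ell,
\tag{6}
$$

then, for every $k$,

$$
Y_k\le\frac{K}{K-1}\cdot\frac{B}{1-(K-1)\alpha/D}\cdot\frac1D\sum_\ell\frac1{g_{k\ell}} .
$$

*Proof*: Define
$$
W_\ell=B+\alpha\sum_j g_{j\ell}Y_{j\ell},\qquad
u_{k\ell}=\frac{\alpha g_{k\ell}Y_{k\ell}}{W_\ell-\alpha g_{k\ell}Y_{k\ell}} .
$$
By (6), $u_{k\ell}Y_k\le\alpha Y_{k\ell}$. Hence $\sum_\ell u_{k\ell}\le\alpha$, which is also true when $Y_k=0$. Since $u/(1+u)$ is increasing and concave,
$$
\sum_\ell\frac{\alpha g_{k\ell}Y_{k\ell}}{W_\ell}
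=\sum_\ell\frac{u_{k\ell}}{1+u_{k\ell}}\le\frac{D\alpha}{D+\alpha}.
$$
The sum of the left side over $k$ is $D-\sum_\ell B/W_\ell$. It follows that
$$
\sum_\ell\frac{B}{W_\ell}\ge D\,\frac{D-(K-1)\alpha}{D+\alpha}.
$$
On the other hand, (6) gives $Y_k/W_\ell\le1/g_{k\ell}$. Summing this over $\ell$ and using the last inequality, we obtain
$$
Y_k\le B\,\frac{D+\alpha}{D-(K-1)\alpha}\cdot\frac1D\sum_\ell\frac1{g_{k\ell}} .
$$
The claim follows because $1+\alpha/D<K/(K-1)$. $\Box$

Let
$$G_k=\frac1D\sum_\ell h_{k\ell}^{-a},\qquad E_0=\sum_{j,\ell}\bigl(h_{j\ell}p_{j\ell}(0)\bigr)^a .$$

**Proposition 3**: For either receiver, the BMP algorithm is stable if $\rho<1$. More precisely, for all gains, initial powers and tie-breaking rules, every user $k$ then satisfies

$$
p_k(m)^a\le\frac{K}{K-1}\cdot\frac{G_k}{1-\sqrt\rho}\left(\frac1{1-\sqrt\rho}+\beta E_0\,\rho^{(m-1)/2}\right)\qquad\text{for all } m\ge1,
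\tag{7}
$$

and

$$
\limsup_{m\to\infty}\frac1m\sum_{i=1}^m p_k(i)^a\le\frac{K}{K-1}\cdot\frac{G_k}{1-\rho}.
\tag{8}
$$

*Proof*: Put $g_{k\ell}=h_{k\ell}^a$ and $y_{k\ell}(i)=p_{k\ell}(i)^a$. For $i\ge1$ each user occupies one carrier, so $p_k(i)^a=\sum_\ell y_{k\ell}(i)$. By (5) and Lemma 1, for every carrier $\ell$,

$$
g_{k\ell}\,p_k(i)^a\le1+\beta\sum_{j<k}g_{j\ell}y_{j\ell}(i)+\beta\sum_{j>k}g_{j\ell}y_{j\ell}(i-1).
\tag{9}
$$

Fix $m\ge1$ and $\theta\in(\rho,1]$, and let $Y_{k\ell}=\sum_{i=1}^m\theta^{m-i}y_{k\ell}(i)$. Then
$$
\sum_{i=1}^m\theta^{m-i}y_{j\ell}(i-1)\le\theta^{m-1}y_{j\ell}(0)+\theta^{-1}Y_{j\ell}.
$$
Multiply (9) by $\theta^{m-i}$ and sum over $i$. This gives (6) with
$$
\alpha=\frac\beta\theta,\qquad B=\sum_{i=1}^m\theta^{m-i}+\beta E_0\theta^{m-1}.
$$
Since $(K-1)\alpha/D=\rho/\theta<1$, Lemma 2 yields
$$
\sum_{i=1}^m\theta^{m-i}p_k(i)^a\le\frac{K}{K-1}\cdot\frac{BG_k}{1-\rho/\theta}.
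$$
For (7), take $\theta=\sqrt\rho$ and keep only the term $i=m$. For (8), take $\theta=1$ and divide by $m$. $\Box$

The long-run bounds for user $k$ do not involve the gains of any other user. For the matched filter, $a=1$, and $G_k/(1-\rho)$ is the power that user $k$ would need in the single-carrier system, averaged over its $D$ gains. Hopping can therefore cost it at most a factor $K/(K-1)$ relative to that benchmark.

The proof also applies to simultaneous updates. It applies as well with a power limit $P_{max}$, if a user who cannot reach $\gamma^*$ transmits $P_{max}$ on one carrier, because (9) remains true. Thus, when $\rho<1$ and $P_{max}^a$ exceeds the limit of the right side of (7) for every $k$, the power limit binds only finitely often.

The bound (8) gives no credit for frequency diversity. The next result does. Let $h_k^*=\max_\ell h_{k\ell}$, so that $h_k^*p_k$ is the ratio of user $k$'s power to the power it would need if it were alone.

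**Proposition 4**: Consider the matched filter. Choose for each user a carrier $\ell_k$ with $h_{k\ell_k}=h_k^*$, and suppose that no carrier is chosen more than $n$ times, where $n<C$. Then the BMP algorithm satisfies

$$
\limsup_{m\to\infty}\frac1{mK}\sum_{i=1}^m\sum_k h_k^*p_k(i)\le\frac1{1-n\beta},
\tag{10}
$$

whereas every fixed assignment that meets all the targets has

$$
\frac1K\sum_k h_k^*p_k\ge\frac1{1-(K/D-1)\beta}.
\tag{11}
$$

*Proof*: Take $\theta=1$ in the preceding proof, and let $S=\sum_k h_k^*Y_k$. Use (6) with $\ell=\ell_k$ and sum over $k$:
$$
S\le KB+n\beta\sum_{j,\ell}h_{j\ell}Y_{j\ell}\le KB+n\beta S .
$$
Since $B=m+\beta E_0$, this proves (10).

If a fixed assignment puts $n_\ell$ users on carrier $\ell$, Proposition 1 gives $\sum_k h_k^*p_k\ge\sum_\ell n_\ell\Theta_{n_\ell}$. The function $z/(1-(z-1)\beta)$ is convex on $[0,C+1)$, so Jensen's inequality gives (11). $\Box$

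Suppose, as in [1], that each gain is a user-dependent path loss times a fading factor, and that the fading is independent and identically distributed Rayleigh. Fix $D$ and let $K,N\to\infty$ with $\rho$ tending to a limit below $1$. By the law of large numbers we may take $n=(1+o(1))K/D$ with probability tending to one. The ratio of the right sides of (10) and (11) then tends to $1$. In this regime the hopping users spend, on average, asymptotically no more normalized power than under the best fixed assignment.

## V. Divergence of the Transmit Powers

It is now convenient to count single updates, which we call *steps*. Step $t\ge1$ belongs to the user $k\equiv t\pmod K$, and $q_t$ denotes the received power it produces. An initial state with one carrier per user is described by steps $1-K,\dots,0$. The interference measured at step $t$ comes from the steps $s$ with $0<t-s<K$. Carriers are numbered modulo $D$.

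**Proposition 5**: For either receiver, suppose that $K>D\lceil C\rceil$ and all gains equal $1$. Then there are arbitrarily small initial powers from which every user's power tends to infinity.

*Proof*: Let $L=\lfloor(K-1)/D\rfloor$, so that $L\ge C$. Choose $0<q_{1-K}<\dots<q_0<1$, and place step $s\le0$ on carrier $s$. We show by induction that step $t$ uses carrier $t$ and that $q_t>q_{t-1}$.

At step $t$, carrier $t$ holds exactly the powers $q_{t-D},\dots,q_{t-LD}$. For $1\le d<D$, carrier $t-d$ holds at least the powers $q_{t-d},\dots,q_{t-d-(L-1)D}$, which are larger term by term. So carrier $t$ is the unique best response, and
$$q_t=I(q_{t-D},\dots,q_{t-LD}).$$
We have $q_1\ge1>q_0$. For $t>1$, strict monotonicity of $I$ gives $q_t>q_{t-1}$.

By (2), a finite limit $q$ of this increasing sequence would satisfy $1/q+L\beta=1$. This is impossible because $L\beta\ge1$. $\Box$

If instead $\rho<1$ and $D$ divides $K-1$, the same construction gives a sequence converging to $1/(1-\rho)$. For the matched filter, (8) is then sharp up to the factor $K/(K-1)$.

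Propositions 3 and 5 together give the following.

**Corollary 1**: For either receiver, $\lceil DC\rceil\le K^*\le D\lceil C\rceil$. If $C$ is an integer, the BMP algorithm is stable if and only if $K\le DC$, that is, if and only if a feasible fixed assignment exists.

The single-carrier theory suggests that feasibility should be the right condition for every $C$. This is false.

**Proposition 6**: For either receiver, let $n>b+1$ be an integer and suppose that

$$
n-1<C\le n-\frac1{n-b}.
\tag{12}
$$

Let $D$ be sufficiently large and coprime to $n+1$, and let $K=nD$. Then there is a nonempty open set of gain matrices for each of which

1. the game has a Nash equilibrium in which all users reach $\gamma^*$, and
2. from suitable initial powers, the BMP algorithm makes every user's power grow exponentially.

The proof is in the Appendix. The users move through the carriers in a traveling wave. Although the mean load is $n$, in $n$ out of every $n+1$ updates the updating user joins a carrier that already holds $n$ others. Each of these moves is strictly optimal, and together they raise the interference on every carrier. Since throughput is bounded, every user's utility in bits per Joule tends to zero.

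**Corollary 2**: For either receiver, let $n>b+1$ be an integer. If $C\ge n$, the BMP algorithm is stable for all $D$ and all $K\le nD$. If $C\le n-1/(n-b)$, it is unstable with $K=nD$ for infinitely many $D$.

*Proof*: The first statement follows from Proposition 3. The second follows from Proposition 5 when $C\le n-1$, and from Proposition 6 otherwise. $\Box$

A fixed assignment at this load needs only $C>n-1$. Guaranteeing stability for all $D$ thus requires extra capacity of between $1-1/(n-b)$ and $1$ user per carrier.

## VI. Numerical Examples

We evaluate the results at $\gamma^*=6.4$, the value used in [1].

One experiment in [1] takes $K=30$ and $ND=256$, and evaluates the algorithm after 20 iterations for $D=1,\dots,15$. With the matched filter, $\rho=0.725$. Proposition 3 shows that the powers remain bounded for every $D$ and every channel realization, however long the algorithm runs. Each user's long-run average power is at most $30/29$ times the single-carrier benchmark.

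For the matched filter with $N=32$, $64$ and $128$, Corollary 1 gives $K^*=5D$, $10D$ and $20D$ exactly. For $N=16$, Proposition 6 applies to the matched filter ($C=2.5$, $n=3$) and to the MMSE detector ($C=18.5$, $n=19$).

A small divergent system is obtained for the matched filter with $N=8$, where $\beta=0.8$ and $n=2$. Recursion (13) of the Appendix gives
$$(v_1,v_2,v_3,v_4)=(1,\ 0.8,\ 1.44,\ 1.792),$$
so $\Lambda=1.792$. The ratios $v_0'/v_0$ and $v_1'/v_1$ both exceed $1.24$, while $\Lambda^{2/7}<1.19$. Hence (14) holds with $D=7$. These 14 users have an equilibrium with received power $\Theta_2=5$. From the initial state constructed in the Appendix, their powers instead grow by about $1.7$ dB per iteration.

## VII. Conclusion

For the matched-filter and MMSE models (1), the BMP algorithm keeps all powers bounded up to the user capacity of a single-carrier system of the same bandwidth. This holds for arbitrary gains and does not require an equilibrium. The threshold is exact when $C$ is an integer. When $C$ satisfies (12), the algorithm can diverge at a load that a fixed assignment, and even a Nash equilibrium, can support.

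We have not determined the exact value of $K^*$ for general non-integer $C$, and Corollary 2 leaves open the interval $n-1/(n-b)<C<n$. Our bounds concern power, and they do not show that a user's SINR stays close to $\gamma^*$ between its updates. Arbitrary asynchronous update orders are also not covered.

## Appendix: Proof of Proposition 6

Let $r=n+1$. We first construct a growing solution without noise. We then choose gains that make it a sequence of best responses, and finally restore the noise.

### A. A growing sequence without noise

For a nonnegative list $\mathbf q$ and $y>0$, let $F(\mathbf q,y)=\sum_j\phi(q_j/y)$. Let $J(\mathbf q)$ be the solution $y$ of $F(\mathbf q,y)=C$, or $0$ if there is none.

For $y>0$, we have $J(\mathbf q)>y$ exactly when $F(\mathbf q,y)>C$, and $J(\mathbf q)<y$ exactly when $F(\mathbf q,y)<C$. Hence $J$ is continuous, nondecreasing and homogeneous of degree one. It is strictly increasing in each entry wherever it is positive. By (2), $J\le I$.

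Letting $y\to0$ shows that $J(\mathbf q)>0$ if and only if $\mathbf q$ has more than $bC/(1+b)$ positive entries. In particular, $n-1$ positive entries suffice, because $(n-1)(1+b)>bn\ge bC$.

**Lemma 3**: Under (12), there are $\Lambda>1$ and a positive sequence $(v_j)_{j\in\mathbb Z}$ such that $v_{j+r}=\Lambda v_j$ and

$$
v_j=\begin{cases}
J(v_{j-n+1},\dots,v_{j-1}), & j\equiv n\pmod r,\\
J(v_{j-n},\dots,v_{j-1}), & \text{otherwise}.
\end{cases}
\tag{13}
$$

Moreover, $v_j>v_{j-n}$ for $0\le j\le n-1$.

*Proof*: Let $\mathbf 1$ be the list of $n-1$ ones, and put $\zeta=C-(n-1)\in(0,1)$. Solving for $w=J(\mathbf 1)$ gives $w=1-(1+b)\zeta/C$. Therefore
$$
1-\phi(w)=\frac{\zeta}{C-b\zeta}<\frac1{n-b},
$$
where the inequality holds because $C>n\zeta$. By (12), $n-1+\phi(w)>C$. Hence $\mu:=J(\mathbf 1,w)>1$.

Given $(v_1,\dots,v_{n-1})\ge0$, recursion (13) determines all later terms. Let $T$ map this vector to $(v_{r+1},\dots,v_{r+n-1})$. The map $T$ is continuous, monotone and homogeneous. Starting from $\mathbf 1$ gives $v_n=w$. By induction, each of $v_{n+1},\dots,v_{2n}$ is then computed from $w$ and $n-1$ numbers that are at least $1$. Thus $T\mathbf 1\ge\mu\mathbf 1$.

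We now use a standard argument from nonlinear Perron–Frobenius theory [15]. For $\eta>0$, apply Brouwer's theorem on the unit simplex to the normalization of $T\mathbf v+\eta\mathbf 1$. This gives a positive vector with $T\mathbf v+\eta\mathbf 1=\Lambda_\eta\mathbf v$. At a smallest coordinate of $\mathbf v$, monotonicity and homogeneity show that $\Lambda_\eta\ge\mu$. Letting $\eta\to0$ along a subsequence yields $T\mathbf v=\Lambda\mathbf v$, with $\mathbf v$ in the simplex and $\Lambda\ge\mu$. The resulting sequence satisfies $v_{j+r}=\Lambda v_j$ for $j\ge1$. We use this relation to extend it to $\mathbb Z$, and (13) then holds for all $j$.

To see that all terms are positive, let $P\ge1$ be the number of residue classes modulo $r$ on which $v$ is positive. In (13), each term is computed from one representative of each of the other classes, with at most one class omitted. A positive term has at most $P-1$ positive arguments, so $P-1$ positive arguments suffice to make $J$ positive. A zero term would have at least $P-1$ positive arguments, which is a contradiction.

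It remains to prove the inequalities. The arguments of $v_0$ are those of $v_{-1}$ together with $v_{-1}$ itself, so $v_0>v_{-1}$. For $0\le j\le n-2$, the arguments of $v_{j+1}$ are those of $v_j$ with $v_{j-n}$ replaced by $v_j$. If $v_j\le v_{j-n}$, then
$$v_{j+1}\le v_j\le v_{j-n}=v_{j+1}/\Lambda,$$
which is impossible. Thus $v_j>v_{j-n}$ and $v_{j+1}>v_j$. Finally, $v_{n-1}\ge v_0>v_{-1}$, which is the case $j=n-1$. $\Box$

For $0\le j\le n-1$, define $v_j'=J(v_{j-n+1},\dots,v_j)$. Lemma 3 gives $v_j'>v_j$. Every sufficiently large $D$ coprime to $r$ therefore satisfies

$$
D>nr,\qquad \gcd(D,r)=1,\qquad \Lambda^{n/D}v_j<v_j'\quad(0\le j\le n-1).
\tag{14}
$$

Fix such a $D$, and let $K=nD$ and $\lambda=\Lambda^{1/D}$.

### B. The gains and the equilibrium

Define the *home carrier* $c_k$ of user $k$ by $rc_k\equiv k\pmod D$. Each carrier is the home of exactly $n$ users. Give user $k$ gain $1$ on carriers $c_k,c_k-1,\dots,c_k-n$, and gain $\epsilon$ on all others. The number $\epsilon\in(0,1)$ is chosen below.

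Put every user on its home carrier with received power $\Theta_n$, which is possible because $n-1<C$. Each user then faces $n-1$ interferers at home. On any other carrier it faces $n$ interferers of the same power and has gain at most $1$. Staying at home is its unique best response, so this state is a Nash equilibrium.

### C. The schedule

Let $\langle j\rangle\in\{0,\dots,n\}$ be the residue of $j$ modulo $r$. For integers $\ell$ and $j$, define
$$t(\ell,j)=r\ell+jD+r\langle j\rangle .$$
Then $t(\ell,j+r)=t(\ell+D,j)$. Since $\gcd(D,r)=1$, every integer equals $t(\ell,j)$ for exactly one pair with $0\le j\le n$.

We schedule step $t=t(\ell,j)$ on carrier $\ell$ and give it the *nominal power*
$$\tilde q_t=A\lambda^\ell v_j,$$
where $A>0$ is a constant. Neither the carrier nor the nominal power depends on the representation of $t$. For fixed $\ell$, the steps scheduled on carrier $\ell$ are exactly the steps $t(\ell,j)$ with $j\in\mathbb Z$.

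Consider step $t=t(\ell,j)$ with $0\le j\le n$. Because $D$ divides $K$ and $t\equiv r(\ell+j)\pmod D$, its user has home carrier $\ell+j$. That user's carriers of gain $1$ are therefore $\ell+d$ for $j-n\le d\le j$. For such $d$,

$$
t(\ell,j)-t(\ell+d,j-m)=mD+r\bigl(j-d-\langle j-m\rangle\bigr).
\tag{15}
$$

The last term has absolute value at most $nr<D$. Step $t(\ell+d,j-m)$ interferes at step $t$ exactly when (15) lies strictly between $0$ and $nD$. There are four cases.

- If $m<0$ or $m>n$, it does not interfere.
- If $1\le m\le n-1$, it interferes.
- If $m=0$, then (15) equals $-rd$, so it interferes exactly when $d<0$.
- If $m=n$, then (15) equals $nD-r(d+1)$ for $j<n$, and $nD+r(n-d)$ for $j=n$. So it interferes exactly when $j<n$ and $d\ge0$.

Note that $d<0$ forces $j<n$. By (13) and the definition of $v_j'$, the value of $J$ on the nominal interference of carrier $\ell+d$ is

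$$
A\lambda^{\ell+d}v_j\quad\text{if } d\ge0,\qquad\qquad
A\lambda^{\ell+d}v_j'\quad\text{if } d<0 .
$$

For $d=0$ this equals $\tilde q_t$. For $d>0$ it is strictly larger because $\lambda>1$. For $d<0$ it is strictly larger by (14).

Now consider the carriers of gain $\epsilon$. Consecutive steps on a carrier are at most $D+r$ apart, and $(n-1)(D+r)<nD$. Every carrier therefore has at least $n-1$ interferers at every step, so its value of $J$ is positive. The ratio of this value to $\tilde q_t$ depends only on $j$ and on the carrier's offset from $\ell$ modulo $D$.

There are finitely many such ratios. We can therefore fix $\epsilon$ and $\delta>0$, independently of $A$ and $t$, so that at every step $t$, with user $k$, each unscheduled carrier $\ell'$ satisfies

$$
\frac{J(\text{nominal interference on }\ell')}{h_{k\ell'}}\ge(1+2\delta)\,\tilde q_t .
\tag{16}
$$

### D. Restoring the noise

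Fix a list $\mathbf q$ with $J(\mathbf q)>0$. By (2), $y=I(s\mathbf q)/s$ solves $\beta F(\mathbf q,y)+1/(sy)=1$. Since $\partial F/\partial y<0$, the implicit function theorem gives
$$I(s\mathbf q)=sJ(\mathbf q)+O(1)\qquad\text{as } s\to\infty .$$

Up to scaling, only $r$ nominal lists occur on the scheduled carriers. Hence there is a constant $M$ such that, for all large $A$ and all $t\ge1$,

$$
\tilde q_t\le I(\text{nominal interference on the scheduled carrier})\le\tilde q_t+M .
\tag{17}
$$

Let $\pi_t=\prod_{s=1}^t(1+M/\tilde q_s)$, with $\pi_0=1$. The nominal powers grow geometrically, so $\sum_{s\ge1}1/\tilde q_s=O(1/A)$. Choose $A$ so large that $\pi_t<1+\delta$ for all $t$.

Start the algorithm with steps $1-K,\dots,0$ on their scheduled carriers at their nominal received powers. We claim that every step $t\ge1$ uses its scheduled carrier and satisfies

$$
\tilde q_t\le q_t\le\pi_t\tilde q_t .
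\tag{18}
$$

Assume this for all earlier steps. Each interfering power at step $t$ then lies between its nominal value and $\pi_{t-1}$ times that value. By monotonicity, (3) and (17), the cost of the scheduled carrier lies between $\tilde q_t$ and
$$\pi_{t-1}(\tilde q_t+M)=\pi_t\tilde q_t<(1+\delta)\tilde q_t .$$
By $I\ge J$ and (16), every other carrier costs at least $(1+2\delta)\tilde q_t$. The scheduled carrier is thus the unique best response, and (18) follows.

The nominal powers are multiplied by $\Lambda$ every $rD$ steps, and an iteration has $nD$ steps. Every user's power after $m$ iterations is therefore at least a positive constant times $\Lambda^{mn/(n+1)}$.

Finally, perturb the gains slightly while keeping the initial received powers fixed. The received powers depend on the gains only through the choices of carrier. Each choice above is optimal by a factor of at least $(1+2\delta)/(1+\delta)$, uniformly in $t$, so the choices and the received powers are unchanged. The equilibrium of part B also persists, since its finitely many inequalities are strict. Both conclusions therefore hold on an open set of gain matrices. $\Box$
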